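# Normal Mixtures for Conditional Discrete-Continuous Distributions Adapt to Unknown Indices under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the posterior contraction theorem of Norets and Pelenis (2022a) for conditional discrete-continuous distributions, without changing their model or prior. Their rate depends on smoothness along the coordinate axes. We show that the posterior also adapts to anisotropic smoothness in unknown linear indices of the covariates. The indices need not be orthogonal, and they may differ across the cells of the discrete covariates. The resulting rate can be faster by a power of the sample size, and in fixed dimension it is minimax up to a log factor. The covariates need not have a density, and they may be arbitrarily dependent and nonstationary. In particular, we obtain posterior contraction for Markov transition distributions. Under the original assumptions, the power of the logarithm is reduced.

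*Keywords and phrases:* Bayesian nonparametrics, posterior contraction, conditional density, mixtures of experts, index models, dependent data.

## 1. Introduction

This paper studies the covariate dependent normal mixture of Norets and Pelenis (2022a), hereafter NP. For random samples, their Theorem 3.1 shows that the posterior contracts at the rate

$$\min_J\,[N_J/n]^{\beta_{J^c}/(2\beta_{J^c}+1)}(\log n)^{t_J}. \tag{1.1}$$

Here $J$ is a set of discrete coordinates that are not smoothed, $N_J$ is the number of their joint values, and $1/\beta_{J^c}$ is the sum of the inverse smoothness coefficients of all other coordinates. We prove that the same posterior often contracts polynomially faster, and that random sampling is unnecessary.

Probit, ordered probit and Poisson regressions depend on the covariates through a linear index. So do their semiparametric extensions. The rate (1.1) gains nothing from this structure. For binary choice with a $\beta$-smooth link and $d_w$ relevant covariates, it is $n^{-\beta/(2\beta+d_w)}$ up to logs. We obtain $n^{-\beta/(2\beta+1)}$, although the model has a diagonal variance matrix and no index parameter.

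The proof rests on two facts. First, a normal mixture in the indices can be reproduced exactly by a mixture in the original covariates with the same number of components, provided that its weights are tilted. Second, the tilt may make weights exponentially small, but the Dirichlet$(a/m,\dots,a/m)$ prior can afford it.

The closest earlier results are the following. Norets and Pati (2017) and Shen and Ghosal (2016) obtain adaptation to irrelevant coordinates. Tokdar (2011) obtains adaptation to one unknown projection, for isotropic smoothness above one, by adding a projection parameter to a Gaussian process prior. He leaves the combination of rotation and anisotropy unverified. Kim et al. (2026) build a location dependent single index into a logistic Gaussian process, with a better dependence on the number of covariates than ours. Norets and Stenborg Petterson (2026) remove the log factor with a polynomial series prior, at a rate governed by the full dimension. All of these papers assume independent observations. Outside the Bayesian framework, Baraud and Birgé (2014) reach multi-index rates by model selection.

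For Markov data, NP obtain rates only for predictive distributions, through Martin and Hong (2012). They remark that the conditions of Ghosal and van der Vaart (2007) appear too strong for normal mixtures. Our theorem concerns the posterior itself.

Several of our tools are borrowed. The multinomial logit form of normal mixing weights with a common scale is well known; see Norets and Pati (2017). Bias corrected normal mixtures come from Kruijer et al. (2010) and Shen et al. (2013), and Gaussian lattice approximation from Maz'ya and Schmidt (1996). We combine the sieve argument of Ghosal et al. (2000) with square roots of likelihood ratios, as in Walker (2004). The empirical Hellinger loss was used for transition densities by Sart (2014).

Section 2 sets up the framework, Section 3 states the results, and Section 4 gives examples. Section 5 lists the assumptions. Proofs are in Section 6 and the Appendix.

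## 2. Data Generating Process

The response is $r=(y,x)$ and the covariate is $v=(z,w)$. Here $x\in\mathbb R^{d_x}$, $w\in\mathbb R^{d_w}$, and $y,z$ have $d_y,d_z$ discrete coordinates, with $d_y+d_x\ge1$. Put $d=d_y+d_x+d_z+d_w$. Discrete coordinate $i$ takes the $N_i\ge2$ values $(j-1/2)/N_i$, $j=1,\dots,N_i$. The points $j/N_i$, $0<j<N_i$, cut the real line into $N_i$ intervals. We write $A_y$ for the product of these intervals that contains $y$, and likewise for other discrete vectors.

The data are $\mathcal D_n=(V_1,R_1,\dots,V_n,R_n)$. Given $(V_1,R_1,\dots,V_{t-1},R_{t-1},V_t)$, the response $R_t$ has density $p_0(\cdot|V_t)$ with respect to the product $\lambda$ of counting and Lebesgue measures. The dependence of $V_t$ on the past is unrestricted.

For a probability measure $G$ on the covariate space, define

$$H_v^2(p,p')=\int\Big(\sqrt{p(r|v)}-\sqrt{p'(r|v)}\Big)^2\lambda(dr),\qquad H_G^2=\int H_v^2\,G(dv).$$

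The total variation distance integrated over $G$, denoted $d^G_{TV}$, is at most $H_G$. For integers $q\ge0$, let

$$G_n=\frac1n\sum_{t=1}^n\mathcal L(V_t),\qquad G_{n,q}=\frac1n\sum_{t=1}^n\mathcal L(V_t\mid V_1,\dots,V_{t-q}),$$

with no conditioning when $t\le q$. Thus $G_{n,0}$ is the empirical distribution of the covariates, and $EG_{n,q}=G_n$.

Let $J$ be a set of discrete coordinates and $I$ the set of the remaining ones. Write $c=(y_J,z_J)$ and $N_J=\prod_{i\in J}N_i$. For each $z_J$, let $B_{z_J}$ be a $k\times d_w$ matrix whose rows have unit Euclidean length. We take $k\ge1$, except that $k=0$ when $w$ is absent. Put

$$u=(s,\tilde z_I,\tilde y_I,x)\in\mathbb R^D,\qquad s\in\mathbb R^k,\qquad D=k+|I|+d_x.$$

For functions $F=(F_c)$ on $\mathbb R^D$, define

$$\int_vF=\sum_{y_J}\int F_c(B_{z_J}w,\tilde z_I,\tilde y_I,x)\,1\{\tilde z_I\in A_{z_I}\}\,d\tilde z_I\,d\tilde y_I\,dx.$$

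**Definition 2.1.** *An index representation of $p_0$ consists of $J$, matrices $B_{z_J}$, and measurable functions $f_c:\mathbb R^D\to[0,1]$ such that, for $G_n$-almost every $v$, $g(v)=\int_vf\in(0,\infty)$ and*

$$p_0(y,x|v)=\frac1{g(v)}\int_{A_{z_I}\times A_{y_I}}f_c(B_{z_J}w,\tilde z_I,\tilde y_I,x)\,d\tilde z_I\,d\tilde y_I. \tag{2.1}$$

NP work with identity matrices $B_{z_J}$. We give the coordinates of $u$ smoothness coefficients $\beta_1,\dots,\beta_D>0$, order the indices so that $\beta_1\le\dots\le\beta_k$, and set

$$\gamma=\sum_{i=1}^D1/\beta_i.$$

The quantities $d_y,d_x,d_z,J,k,\beta_i$ and the constants in the assumptions are fixed. Everything else, including $N_i$ and $d_w$, may vary with $n$.

## 3. Model and Main Results on Posterior Concentration

The model is that of NP:

$$p_\theta(y,x|z,w)=\frac{\sum_{j=1}^m\alpha_j\int_{A_y\times A_z}\phi(\tilde y,x,\tilde z,w;\mu_j,\sigma)\,d\tilde y\,d\tilde z}{\sum_{j=1}^m\alpha_j\int_{A_z}\phi(\tilde z,w;\mu_j^{z,w},\sigma^{z,w})\,d\tilde z}. \tag{3.1}$$

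Here $\phi(\cdot;\mu,\sigma)$ is the normal density with mean $\mu$ and variance $\mathrm{diag}(\sigma_i^2)$. The posterior is proportional to $\prod_tp_\theta(R_t|V_t)\,\Pi(d\theta)$. The constants $\tau,\tau_1,\tau_2$ below are defined in Section 5, and $\bar\tau=\max\{1,\tau_1,\tau_2/\tau\}$.

**Theorem 3.1.** *Let the prior satisfy the conditions of Section 5.1, and let $p_0$ have an index representation satisfying Assumptions 5.1 and 5.2. Put*

$$\epsilon_n=\sqrt d\left[\frac{dN_J}{n}\right]^{1/(2+\gamma)}(\log n)^\kappa,\qquad \kappa=\frac{D(1/2+1/\tau)+\gamma/2+\bar\tau}{2+\gamma}+\frac{(1-\tau_1)_+}{2}, \tag{3.2}$$

*and suppose that $\epsilon_n\le n^{-\nu}$ for some $\nu>0$ and all large $n$. Then, for all integers $q=q_n\ge0$ and every $M_n\to\infty$,*

$$\Pi\Big(H_{G_{n,q}}(p_\theta,p_0)>M_n\sqrt{1+q}\;\epsilon_n\,\Big|\,\mathcal D_n\Big)\to0\quad\text{in probability}.$$

The prior does not involve the representation, so one may use whichever representation gives the best rate. We say that the posterior contracts at rate $\epsilon_n$ in a distance if, for every $M_n\to\infty$, its mass outside the ball of radius $M_n\epsilon_n$ around $p_0$ tends to zero in probability.

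**Corollary 3.1.** *Assume the conditions of Theorem 3.1.*

1. *If the $V_t$ are independent, the posterior contracts at rate $\epsilon_n$ in $H_{G_n}$.*
2. *If $(V_t)$ is stationary with marginal $G$ and geometrically $\beta$-mixing, uniformly in $n$, the posterior contracts at rate $\epsilon_n\sqrt{\log n}$ in $H_G$.*
3. *Let $(V_t)$ be a stationary ergodic Markov chain that does not depend on $n$. Suppose that, for some $q\ge1$, $\eta>0$ and probability measure $G'$, its $q$-step kernel is at least $\eta G'$ on a set of positive stationary probability. Then the posterior contracts at rate $\epsilon_n$ in $H_{G'}$, however slowly the chain mixes.*

By Proposition 5.1 below, part 1 with identity matrices contains Theorem 3.1 of NP. In that case $\gamma=1/\beta_{J^c}$, and (1.1) holds for all $t_J>\kappa$. This threshold is lower than theirs by $(D+\gamma)/(4+2\gamma)$ when $D\ge1$, and equal to theirs when $D=0$.

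The rate improves further if the indices lie in a low-dimensional set.

**Theorem 3.2.** *In the setting of Theorem 3.1, let $\beta_1=\dots=\beta_k$ and let each $B_{z_J}$ have orthonormal rows. Let $K$ and $a_n$ be as in Assumption 5.2, and let $\varrho\in[1,k]$. Suppose that, with $G_n$-probability $1-o(1/n)$, $B_{z_J}w$ lies in a set $\mathcal S_n\subset[-a_n,a_n]^k$ that can be covered by $K(a_n/h)^\varrho$ cubes of side $h$ for every $h\in(0,1]$. Then Theorem 3.1 and Corollary 3.1 hold with $\gamma$ and $D$ in (3.2) replaced by $\gamma-(k-\varrho)/\beta_1$ and $D+k$.*

For fixed $d$, the power of $n$ in Theorem 3.1 cannot be improved, even if the indices are known. To state this, assign a smoothness coefficient to every coordinate of $(s,\tilde z,\tilde y,x)$, and let $\gamma_J$ be the value of $\gamma$ for the set $J$.

**Theorem 3.3.** *Fix $d$ and a matrix $B$ of rank $k$ with unit rows, and let the $N_i$ grow at most polynomially. Put $\delta_n=\min_J(N_J/n)^{1/(2+\gamma_J)}$. There are families of i.i.d. processes, with a common covariate law $G$ for each $n$, that satisfy Assumptions 5.1 and 5.2 uniformly for every $J$, with $B_{z_J}\equiv B$, and for which*

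$$\inf_{\hat p}\sup_{p_0}P\big(d_{TV}^G(\hat p,p_0)\ge\delta_n/C\big)\ge1/C$$

*for some constant $C$ and all large $n$.*

## 4. Applications

In these examples $y$ is binary, $d$ is fixed, and log factors are omitted. The link $\Psi$ has a finite Hölder norm and is bounded away from 0 and 1. We put all discrete coordinates in $J$ and take $f_c$ equal to $\Psi$ or $1-\Psi$. Then $g=1$, and Assumption 5.1 holds with a constant $\Lambda$.

*Single index.* Let the success probability be $\Psi(b'w)$, with smoothness 2, $d_w=6$, and no zero entries in $b$. Then (1.1) is $n^{-1/5}$, whereas (3.2) is $n^{-2/5}$. Assumption 5.2 holds if $E\exp|b'W_t|^\tau$ is bounded and some positive moment of $\|W_t\|$ grows at most polynomially. So $W_t$ may be an integrated process with cointegrating vector $b$.

*Oblique anisotropy.* Let the probability be $\Psi(Bw)$, with $w$ bounded and $B$ an invertible $6\times6$ matrix whose first row has no zeros. Suppose $\Psi$ has smoothness 1 in its first argument and 5 in the others. No dimension reduction is possible, and the smoothness along each axis is in general only 1. The rate improves from $n^{-1/8}$ to $n^{-1/4}$.

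*Cell-specific indices.* Let $z$ take $N$ values, let $w$ be bounded, and let the probability be $\Psi_z(b_z'w)$, with uniformly $\beta$-smooth links. The rate is $(N/n)^{\beta/(2\beta+1)}$, even when the vectors $b_z$ span $\mathbb R^{d_w}$.

Since $w$ need not have a density, a discrete covariate can be included in an index by entering it as a coordinate of $w$. NP enter lagged trade counts in this way in their empirical work.

## 5. Technical Assumptions

### 5.1. Assumptions on Prior

These are the conditions of NP, Section 6.1. All constants are positive, except that $\tau_1\ge0$, and none depends on $i$ or $n$.

The $\sigma_i$ are independent of each other and of the other parameters. They satisfy $\Pi(\sigma_i^{-2}\ge s)\le a_1e^{-a_2s^{a_3}}$ for large $s$, $\Pi(\sigma_i^{-2}<s)\le a_4s^{a_5}$ for small $s$, and

$$\Pi\big(s<\sigma_i^{-2}<s(1+t)\big)\ge a_6s^{a_7}t^{a_8}e^{-a_9\sqrt s},\qquad s>0,\ 0<t<1. \tag{5.1}$$

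The number of components has $\Pi(m=j)\propto\exp\{-a_{10}j(\log j)^{\tau_1}\}$, $j\ge2$. Given $m$, the weights are Dirichlet$(a/m,\dots,a/m)$.

The $\mu_{ji}$ are independent of each other and of the other parameters. Their densities are at least $a_{11}e^{-a_{12}|\mu|^{\tau_2}}$, and $\Pi(|\mu_{ji}|>s)\le e^{-a_{13}s^{\tau_3}}$ for large $s$.

### 5.2. Assumptions on the Data Generating Process

Let $Q$ be the following law of $(v,c,u)$. Draw $v$ from $G_n$ and set $s=B_{z_J}w$. Then draw $(y_J,\tilde z_I,\tilde y_I,x)$ from the density $f_c(u)1\{\tilde z_I\in A_{z_I}\}/g(v)$. The induced law of $(r,v)$ is the average of the laws of $(R_t,V_t)$.

For $\omega\in\mathbb Z_+^D$ and $\Delta\in\mathbb R^D$, put $\langle\omega\rangle=\sum_i\omega_i/\beta_i$ and $|\Delta|_\beta=\max_i|\Delta_i|^{\beta_i}$. Fix $K\ge1$, $\varepsilon>0$ and $\tau\in(0,\infty]$.

**Assumption 5.1.** *There is a measurable $\Lambda=\Lambda(c,u)\in[1,\infty]$ with $E_Q\Lambda^{2+\varepsilon}\le K$ and the following property. Wherever $\Lambda<\infty$, there is a polynomial $P(\Delta)=1+\sum_{0<\langle\omega\rangle<1}e_\omega\Delta^\omega$ with $|e_\omega|\le\Lambda^{\langle\omega\rangle}$ such that*

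$$|f_c(u+\Delta)-f_c(u)P(\Delta)|\le f_c(u)\,\Lambda|\Delta|_\beta\qquad\text{whenever }\Lambda|\Delta|_\beta\le1.$$

**Assumption 5.2.** *All $N_i\le n^K$. With $a_n=K(\log n)^{1/\tau}$, the following hold with $Q$-probability $1-o(1/n)$:*

$$\|u\|_\infty\le a_n,\quad\max_{z_J'}\|B_{z_J'}w\|_\infty\le a_n,\quad\|w\|_\infty\le n^K,\quad g(v)\ge n^{-K},\quad p_0(r|v)\le n^K.$$

NP state their assumptions for an auxiliary joint density $\bar f_0=f_0\bar g_0$. As in their Section 6.2 and Lemma 8.1, we understand its discretization to have $p_0$ as its conditional distribution. This is automatic when $d_z=0$ or when $\bar g_0$ is the true latent covariate density.

**Proposition 5.1.** *The assumptions of Theorem 3.1 in NP imply Assumptions 5.1 and 5.2 for every $J$, with identity matrices and the same $\beta_i$ and $\tau$. When $D=0$, one may take $\tau=\infty$.*

## 6. Proofs and Intermediate Results for Posterior Contraction Rates

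Throughout, $n$ is large, $\ell=\log n$, and $C$ denotes constants that do not depend on $n$. Define $\delta$, $\bar m$ and $T_n$ by

$$\bar m=N_J\delta^{-\gamma}\ell^{D(1/2+1/\tau)},\qquad T_n=n\delta^2\ell=d\bar m\ell^{\bar\tau}.$$

Solving for $\delta$ gives

$$n\epsilon_n^2=dT_n\ell^{(1-\tau_1)_+},\qquad n^{-1/2}\le\delta\le n^{-\nu},\qquad d\bar m\le T_n\le n^{1-2\nu}. \tag{6.1}$$

We write $\alpha_j\propto e^{\xi_j}$, where, given $m$, the $e^{\xi_j}$ are independent Gamma$(a/m,1)$ variables. The parameter $\theta$ consists of $m$ and the vector $(\xi_j,\mu_{ji},\log\sigma_i)$. A point $(r,v)$ is called *regular* if $\|x\|_\infty\le a_n$ and $\|w\|_\infty\le n^K$.

### 6.1. Proof of Theorem 3.1

The main ingredient is the following prior thickness result, proved in Section 6.2.

**Theorem 6.1.** *Under the conditions of Theorem 3.1, there is a nonrandom $p^\star$ of the form (3.1) such that:*

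*(a) $H_{G_n}^2(p^\star,p_0)\le C\delta^2$;*

*(b) $p^\star\ge n^{-C}$ at all regular points;*

*(c) with prior probability at least $e^{-CT_n}$, $\log(p_\theta/p^\star)\ge-1/n$ at all regular points.*

We may assume $M_n\le\ell$. Put $\mathcal R(p)=\prod_t(p/p_0)(R_t|V_t)$ and $\hat H(p)=H_{G_{n,0}}(p,p_0)$. Let $\Omega_n$ be the event that every observation is regular and has $p_0(R_t|V_t)\le n^K$. Assumption 5.2 and a union bound give $P(\Omega_n)\to1$.

*Step 1: the denominator.* On $\Omega_n$, (b) gives $\upsilon_t:=(p^\star/p_0)(R_t|V_t)\ge n^{-C_1}$ for all $t$. For a large constant $C_2$ and all $\upsilon>0$,

$$\psi(\upsilon):=\upsilon^{-1/\ell}\,1\{\upsilon\ge n^{-C_1}\}\le1-(\upsilon-1)/\ell+C_2(\sqrt\upsilon-1)^2.$$

For $\upsilon\le1/4$ this follows from $\psi\le e^{C_1}$. On $[1/4,4]$ it follows from Taylor's theorem. For $\upsilon\ge4$ it follows from $\upsilon-1\le3(\sqrt\upsilon-1)^2$.

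Integrate this inequality against $p_0(\cdot|V_t)$. The linear term contributes $\ell^{-1}\int_{\{p_0=0\}}p^\star d\lambda$. Hence the mean of $\psi(\upsilon_t)$, given $V_t$ and the past, is at most $1+C_2H_{V_t}^2(p^\star,p_0)$. Successive conditioning yields

$$E\Big[e^{-C_2n\hat H^2(p^\star)}\prod_t\psi(\upsilon_t)\Big]\le1.$$

On $\Omega_n$ the product equals $\mathcal R(p^\star)^{-1/\ell}$. Also, $E\hat H^2(p^\star)\le C\delta^2$ by (a). Markov's inequality therefore gives $-\log\mathcal R(p^\star)\le O_P(T_n)$. By (c), with probability tending to one,

$$\int\mathcal R(p_\theta)\,\Pi(d\theta)\ge e^{-\sqrt{M_n}\,T_n}. \tag{6.2}$$

*Step 2: the empirical distance.* Take the sieve $\Theta_n$ and the finite set $\mathcal P_n$ from Lemma A.2. Since

$$E\int_{\Theta_n^c}\mathcal R(p_\theta)\,\Pi(d\theta)\le\Pi(\Theta_n^c)\le e^{-M_nT_n/C},$$

(6.2) implies $\Pi(\Theta_n^c|\mathcal D_n)\to0$ in probability.

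For a fixed $\bar p$, we have $\int\sqrt{\bar pp_0}\,d\lambda=1-H_v^2(\bar p,p_0)/2$. Successive conditioning gives $E[\mathcal R(\bar p)^{1/2}e^{n\hat H^2(\bar p)/2}]\le1$. So, with probability at least $1-1/n$,

$$\mathcal R(\bar p)\le(n|\mathcal P_n|)^2e^{-n\hat H^2(\bar p)}\qquad\text{for all }\bar p\in\mathcal P_n.$$

On $\Omega_n$, Lemma A.2 then gives, for all $\theta\in\Theta_n$,

$$\log\mathcal R(p_\theta)\le CM_nn\epsilon_n^2-n\hat H^2(p_\theta)/2.$$

Compare this with (6.2), using $T_n\le n\epsilon_n^2$. For a large constant $C_3$,

$$\Pi\big(\theta\in\Theta_n,\ \hat H^2(p_\theta)\le C_3M_n\epsilon_n^2\,\big|\,\mathcal D_n\big)\to1\quad\text{in probability}. \tag{6.3}$$

This proves the theorem for $q=0$.

*Step 3: $q\ge1$.* Fix $\bar p\in\mathcal P_n$. Let $\varphi(v)=H_v^2(\bar p,p_0)/2\in[0,1]$ and

$$U_t=\tfrac12E[\varphi(V_t)\mid V_1,\dots,V_{t-q}]-\varphi(V_t).$$

Since $e^{-\varphi}\le1-\varphi/2$, we have $E[e^{U_t}|V_1,\dots,V_{t-q}]\le1$. Hence $E\exp\sum U_t\le1$ when the sum runs over one residue class modulo $q$. By convexity, $E\exp(q^{-1}\sum_{t\le n}U_t)\le1$. With probability at least $1-1/n$, therefore,

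$$H^2_{G_{n,q}}(\bar p,p_0)\le2\hat H^2(\bar p)+4q\,n^{-1}\log(n|\mathcal P_n|)\qquad\text{for all }\bar p\in\mathcal P_n.$$

If $\bar p$ is the element assigned to $\theta$ in Lemma A.2, then

$$H^2_{G_{n,q}}(p_\theta,\bar p)\le1/n+2G_{n,q}(\|w\|_\infty>n^K),$$

and likewise for $G_{n,0}$. The last term does not depend on $\theta$ and has mean $o(1/n)$. With probability tending to one, every $\theta$ in the set in (6.3) thus satisfies $H^2_{G_{n,q}}(p_\theta,p_0)\le C(1+q)M_n\epsilon_n^2$. Since $CM_n<M_n^2$ eventually, the theorem follows. ∎

### 6.2. Proof of Theorem 6.1

The next lemma converts normal kernels in the indices into spherical normal kernels in $w$.

**Lemma 6.1.** *Let $B$ have unit rows $b_1',\dots,b_k'$, and let $0<h_1\le\dots\le h_k$. For $\mu^s\in\mathbb R^k$, put*

$$\mu^w=\sum_{l=1}^k\frac{h_1^2}{h_l^2}\mu_l^sb_l,\qquad\chi=\frac{\|\mu^w\|^2}{2h_1^2}-\sum_{l=1}^k\frac{(\mu_l^s)^2}{2h_l^2},\qquad\mathcal E_B(w)=\exp\sum_{l=1}^k\frac{(b_l'w)^2}{2h_l^2}.$$

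*Then, for all $w$,*

$$e^\chi\exp\Big\{-\frac{\|w-\mu^w\|^2}{2h_1^2}\Big\}=e^{-\|w\|^2/(2h_1^2)}\,\mathcal E_B(w)\exp\Big\{-\sum_{l=1}^k\frac{(b_l'w-\mu_l^s)^2}{2h_l^2}\Big\}. \tag{6.4}$$

*Moreover, $\|\mu^w\|\le k\|\mu^s\|_\infty$, and $|\chi|\le k^2\|\mu^s\|_\infty^2/h_2^2$ for $k\ge2$. If $k=1$, or if the rows are orthonormal and the $h_l$ are equal, then $\chi=0$.*

*Proof.* The logarithm of each side of (6.4) is

$$-\frac{\|w\|^2}{2h_1^2}+\sum_l\frac{2\mu_l^sb_l'w-(\mu_l^s)^2}{2h_l^2}.$$

Next,

$$2\chi=\sum_{l,l'}\frac{h_1^2}{h_l^2h_{l'}^2}\mu_l^s\mu_{l'}^s\,b_l'b_{l'}-\sum_l\frac{(\mu_l^s)^2}{h_l^2}.$$

The term $l=l'=1$ of the first sum cancels the term $l=1$ of the second. Each remaining term is at most $\|\mu^s\|_\infty^2/h_2^2$ in absolute value, and there are fewer than $2k^2$ of them. The other claims are immediate. ∎

The cancellation matters because $h_1^{-2}$ can far exceed the number of mixture components, while $h_2^{-2}\le(h_1h_2)^{-1}$ does not.

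*Construction.* Put $h_i=\delta^{1/\beta_i}$ for $i\le D$, and $\rho^2=4(K+2)\ell$, so that $e^{-\rho^2/4}=n^{-K-2}$. Products and quotients of vectors are taken coordinatewise, and $\phi$ without parameters is the standard normal density. Let $\mathcal U=[-a_n,a_n]^D$. Let $\mathcal M$ consist of the points $\mu=(\mu^s,\mu^z,\mu^y,\mu^x)$ of the lattice $\prod_i(h_i/\rho)\mathbb Z$ with $\|(u-\mu)/h\|_\infty\le\rho$ for some $u\in\mathcal U$. Then

$$m:=N_J|\mathcal M|\le C\bar m\le n,\qquad\|\mu\|_\infty\le2a_n\quad(\mu\in\mathcal M).$$

Lemma A.3 provides numbers $\pi_{c\mu}\in[0,3]$ for which

$$f_c^\circ(u)=\rho^{-D}\sum_{\mu\in\mathcal M:\ \|(u-\mu)/h\|_\infty\le\rho}\pi_{c\mu}\,\phi\big((u-\mu)/h\big) \tag{6.5}$$

satisfies

$$\int\frac{1}{g(v)}\Big[\int_v\big(\sqrt{f^\circ}-\sqrt f\big)^2\Big]G_n(dv)\le C\delta^2. \tag{6.6}$$

Define $\theta^\star$ with one component for each $c'=(y_J',z_J')$ and $\mu\in\mathcal M$. Compute $\mu^w$ and $\chi$ from $B_{z_J'}$ and $\mu^s$ by Lemma 6.1, and specify the component as follows.

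- In the coordinates $I$ and $x$, the location is $(\mu^z,\mu^y,\mu^x)$ and the scales are the corresponding $h_i$.
- In the coordinates $w$, the location is $\mu^w$ and every scale is $h_1$.
- In the coordinates $i\in J$, the location is $c_i'$ and the scale is $1/(2N_i\rho')$, where $\rho'=\rho+\sqrt k\,a_n/h_1$.
- The weight is proportional to $(\pi_{c'\mu}+n^{-K-2})e^\chi$.

When $k=0$, read $\chi=0$, $\mathcal E_B=1$ and $\rho'=\rho$. Let $p^\star=p_{\theta^\star}$.

*Proof of (a).* Fix $v$ with $\max_{z_J'}\|B_{z_J'}w\|_\infty\le a_n$ and $g(v)\ge n^{-K}$. Let $\Phi_{c'c}$ be the probability that a component located at $c'$ gives to $A_c$. The normal tail bound gives

$$\sum_{c\ne c'}\Phi_{c'c}=1-\Phi_{c'c'}\le|J|e^{-\rho'^2/2}\le|J|\,n^{-K-2}e^{-ka_n^2/(2h_1^2)}. \tag{6.7}$$

Apply (6.4) in (3.1) and cancel the factors that depend only on $v$. This shows that $p^\star(\cdot|v)$ is given by (2.1) with $f$ replaced by $\hat f$ and $g(v)$ by $\int_v\hat f$, where

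$$\hat f_c(u)=\rho^{-D}\sum_{c',\mu}(\pi_{c'\mu}+n^{-K-2})\,\Phi_{c'c}\,\frac{\mathcal E_{B_{z_J'}}(w)}{\mathcal E_{B_{z_J}}(w)}\,\phi\big((u'-\mu)/h\big).$$

Here $u'$ is $u$ with $B_{z_J}w$ replaced by $B_{z_J'}w$. The ratio in this display is at most $e^{ka_n^2/(2h_1^2)}$. When $c'=c$, the ratio is one and $u'=u$.

There are three sources of difference between $\hat f$ and $f^\circ$:

- the added weights $n^{-K-2}$;
- the differences $\Phi_{c'c}-1\{c'=c\}$, which are controlled by (6.7) even after multiplication by the ratio;
- the terms omitted from (6.5), for which $\phi(\zeta)\le n^{-K-2}e^{-\|\zeta\|^2/4}$.

Since $h_i\le1$, the integral of $e^{-\|(u-\mu)/h\|^2/4}$ over any subset of the coordinates is at most $C$. Hence

$$\int_v|\hat f-f^\circ|\le Cmn^{-K-2}\le Cg(v)/n.$$

Nonzero elements $F,F'$ of a normed space satisfy $\big\|F/\|F\|-F'/\|F'\|\big\|\le2\|F-F'\|/\|F'\|$. Apply this to $\sqrt{\hat f}$ and $\sqrt f$. Integrating out latent variables does not increase the Hellinger distance, so

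$$H_v^2(p^\star,p_0)\le\frac4{g(v)}\int_v\Big(\sqrt{\hat f}-\sqrt f\Big)^2\le\frac8{g(v)}\int_v\big(\sqrt{f^\circ}-\sqrt f\big)^2+\frac Cn.$$

The excluded values of $v$ have $G_n$-probability $o(1/n)$. Now (6.6) and (6.1) give (a).

*Proof of (b).* Group the components by $(z_J',\mu^s,\mu^z)$. Components in one group share their covariate kernel and their value of $\chi$. Every group contains all response locations $(y_J',\mu^y,\mu^x)$. So, for every $v$, $p^\star(\cdot|v)$ is a convex combination of mixtures that give each response location a weight of at least $n^{-K-2}/(4m)$.

Let $\|x\|_\infty\le a_n$, and let $\tilde y_I$ lie in the intersection of $A_{y_I}$ with the unit cube. Some location with $y_J'=y_J$ is within $h_i$ of $(\tilde y_I,x)$ in each coordinate. Each of these mixtures therefore has density at least $n^{-K-3}/C$ at $(y_J,\tilde y_I,x)$. The intersection has volume at least $n^{-Kd_y}$, which gives (b).

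*Proof of (c).* Shift the log weights so that $\max_j\xi_j^\star=0$. For $k\ge2$, Lemma 6.1 gives $|\chi|\le Ca_n^2/(h_1h_2)\le C\bar m$. For $k\ge1$, we also have $N_Ja_n/h_1\le C\bar m$. Thus, in all cases,

$$\xi_j^\star\ge-C(\ell+\bar m),\qquad|\mu_{ji}^\star|\le Ca_n,\qquad1\le1/\sigma_i^\star\le C\rho\bar m.$$

By Lemma A.1, it suffices to bound from below the probability of having $m$ components and $\|\theta-\theta^\star\|_\infty\le n^{-A'}$, for a constant $A'$.

Given $m$, the density of $\xi_j$ is $\exp\{(a/m)\xi-e^\xi\}/\Gamma(a/m)$. Within distance one of $\xi_j^\star$, it is at least $(Cm)^{-1}\exp\{-C(\ell+\bar m)/m\}$. All $m$ log weights therefore fall in their intervals with probability at least $n^{-Cm}e^{-C(\ell+\bar m)}$.

The number of components contributes a factor of at least $\exp\{-Cm\ell^{\tau_1}\}$, and the locations at least $\exp\{-Cdm(\ell+a_n^{\tau_2})\}$. By (5.1), the scales contribute at least $\exp\{-Cd(\ell+\rho\bar m)\}$. The product of the four bounds is at least $\exp\{-Cd\bar m\ell^{\bar\tau}\}=e^{-CT_n}$. ∎

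### 6.3. Extensions to Markov Processes and Low-Dimensional Supports

*Proof of Corollary 3.1.* In part 1, $G_{n,1}=G_n$.

In part 2, $E\|G_{n,q}-G\|_{TV}$ is at most the mixing coefficient at lag $q$, which is at most $1/n$ for $q=\lceil C\ell\rceil$. The claim follows because $|H_G^2-H_{G_{n,q}}^2|\le2\|G_{n,q}-G\|_{TV}$ for all pairs of conditional densities.

In part 3, let $S$ be the set on which the minorization holds. Then $G_{n,q}\ge\eta\,n^{-1}\sum_{t\le n-q}1\{V_t\in S\}\,G'$. By the ergodic theorem, the coefficient of $G'$ converges to a positive constant. ∎

*Proof of Theorem 3.2.* Define $\delta$, $\bar m$ and $T_n$ using the replaced values of $\gamma$ and $D$. In the construction, take $\mathcal U=\mathcal S_n\times[-a_n,a_n]^{D-k}$, and cover $\mathcal S_n$ by cubes of side $h_1$. At most $C\rho^{2k}$ lattice points $\mu^s$ lie within $\rho h_1$ of one cube. Hence

$$m\le CN_J(a_n/h_1)^\varrho\rho^{2k}\prod_{i>k}(a_n\rho/h_i)\le C\bar m.$$

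The set $\mathcal M$ is still a product of covariate locations and response locations, so the proofs of (a) and (b) are unchanged. In (c), $\chi=0$ by Lemma 6.1, and $N_Ja_n/h_1\le C\bar m$ because $\varrho\ge1$. The rest of the argument is the same. ∎

## 7. Conclusions and Future Work

The posterior of NP adapts to the number, directions and smoothness of linear indices, with directions that may change across the cells of the discrete covariates. It does so for dependent data as well as for random samples. We have not removed the log factor, and we do not claim that the polynomial dependence on $d$ in (3.2) is optimal. It also remains open whether covariates that enter (3.1) through the integrals over $A_z$ can be included in the indices.

## Appendix

**Lemma A.1.** *For every $A\ge1$ there is a constant $A'$ with the following property. Suppose $\theta$ and $\theta'$ have the same $m$, both have all $|\mu_{ji}|\le n^A$ and $\sigma_i\ge n^{-A}$, and $\|\theta-\theta'\|_\infty\le n^{-A'}$. Then $|\log(p_\theta/p_{\theta'})|\le1/n$ at regular points, and $H_v^2(p_\theta,p_{\theta'})\le1/n$ whenever $\|w\|_\infty\le n^K$.*

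*Proof.* After the normalization of the weights is cancelled, each summand in (3.1) is $e^{\xi_j}$ times at most $d\le n$ univariate factors. A factor is either a normal density at the observed value $o$, or the normal probability of an interval containing $o$. Its logarithm has derivatives $E\zeta/\sigma$ in $\mu$ and $E\zeta^2-1$ in $\log\sigma$. In the first case $\zeta=(o-\mu)/\sigma$. In the second, $\zeta$ is standard normal, truncated to the standardized interval.

A standard normal truncated to $[b,b']$, with $b\ge0$, exceeds $b$ by an amount that is stochastically smaller than a half-normal variable, because the likelihood ratio is decreasing. Using symmetry, and splitting the interval at zero if necessary, we get $E\zeta^2\le2+2(o-\mu)^2/\sigma^2$.

The map $(b_j)\mapsto\log\sum_je^{b_j}$ is 1-Lipschitz in the supremum norm. Integrating the derivatives along the segment from $\theta$ to $\theta'$ gives, for $\|w\|_\infty\le n^K$,

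$$|\log(p_\theta/p_{\theta'})(r|v)|\le n^C\big(1+\|x/\sigma^x\|^2\big)\|\theta-\theta'\|_\infty,$$

where $C$ does not depend on $A'$. At regular points, $\|x/\sigma^x\|^2\le n^C$. The mean of $\|x/\sigma^x\|^2$ under $p_\theta(\cdot|v)$ is also at most $n^C$. Since $H_v^2$ is bounded by the Kullback–Leibler divergence, both claims hold for large $A'$. ∎

**Lemma A.2.** *Let $M_n\to\infty$ with $M_n\le\ell$. There are a set $\Theta_n$ and a finite set $\mathcal P_n$ of conditional densities with*

$$\Pi(\Theta_n^c)\le e^{-M_nT_n/C},\qquad\log(n|\mathcal P_n|)\le CM_nn\epsilon_n^2.$$

*Each $\theta\in\Theta_n$ can be assigned a $\bar p\in\mathcal P_n$ such that $\log(p_\theta/\bar p)\le1/n$ at regular points and $H_v^2(p_\theta,\bar p)\le1/n$ whenever $\|w\|_\infty\le n^K$.*

*Proof.* Suppose first that $D\ge1$, and put $m_n=\lceil M_nT_n\ell^{-\tau_1}\rceil$. By (6.1), $n^{\nu\gamma}\le T_n\le n^{1-2\nu}$, so $m_n\le n$ and $\log m_n\ge\ell/C$. Let

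$$\Theta_n=\{m\le m_n,\ |\xi_j|\le n^A,\ |\mu_{ji}|\le n^A,\ -A\ell\le\log\sigma_i\le n^A\text{ for all }i,j\}.$$

We have $\Pi(m>m_n)\le C\exp\{-a_{10}m_n(\log m_n)^{\tau_1}\}$. Given $m\le n$, the gamma law gives $\Pi(\xi_j<-n^A|m)\le Ce^{-an^{A-1}}$ and $\Pi(\xi_j>n^A|m)\le ae^{-n^A}$. With the tail conditions of Section 5.1, this shows that $\Pi(\Theta_n^c\cap\{m\le m_n\})\le e^{-n}$ for large $A$. The first bound follows because $M_nT_n=o(n)$.

Let $\mathcal P_n$ consist of the densities on a grid of mesh $n^{-A'}$ in $\Theta_n$. Then $\log|\mathcal P_n|\le Cdm_n\ell\le CM_nn\epsilon_n^2$, and Lemma A.1 gives the approximation property.

If $D=0$, all variables are discrete and $p_\theta$ is a table with $N_J\le n$ entries. Let $\Theta_n$ be the whole parameter space. Round each entry up to a multiple of $n^{-2}$, and normalize for each $z$ to obtain $\bar p$. Then $p_\theta\le(1+1/n)\bar p$, which also bounds the Kullback–Leibler divergence by $1/n$. Finally, $\log|\mathcal P_n|\le CN_J\ell\le CT_n$. ∎

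**Lemma A.3.** *Under Assumption 5.1, if $Q(u\notin\mathcal U)=o(1/n)$, there are $\pi_{c\mu}\in[0,3]$ for which (6.6) holds.*

*Proof.* If $D=0$, take $\pi_c=f_c$. Otherwise, let $\bar\beta=\max\{1,\beta_1,\dots,\beta_D\}$. For every integer $j\ge0$, uniformly in $b\in\mathbb R$,

$$\bigg|\frac1\rho\sum_{\zeta\in b+\rho^{-1}\mathbb Z,\ |\zeta|\le\rho}\zeta^j\phi(\zeta)-\int\zeta^j\phi(\zeta)\,d\zeta\bigg|\le C_je^{-\rho^2/4}. \tag{A.1}$$

Indeed, by Poisson summation the unrestricted sum differs from the integral by at most $C_j\sum_{l\ge1}(\rho l)^je^{-2\pi^2\rho^2l^2}$. The terms with $|\zeta|>\rho$ contribute at most $e^{-\rho^2/4}\rho^{-1}\sum|\zeta|^je^{-\zeta^2/4}$.

Choose a finitely supported signed measure $\varpi_1$ on $[-1,1]$ such that $\varpi_1*N(0,1)$ has mass one and zero moments of orders $1,\dots,\lceil\bar\beta\rceil$. The required moments of $\varpi_1$ solve a triangular system, and a Vandermonde system then gives its masses. Let $\varpi=\varpi_1^{\otimes D}$, with total variation norm $\|\varpi\|\ge1$. Define

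$$\mathcal Tf_c(\mu)=\int f_c(\mu+h\zeta')\,\varpi(d\zeta'),\qquad\pi_{c\mu}=\min\Big\{(\mathcal Tf_c(\mu))_+,\ 3\inf_{\|\zeta\|_\infty\le\rho}f_c(\mu+h\zeta)\Big\}.$$

The second term in the minimum and (A.1) give $f^\circ\le Cf$ everywhere. In particular, the left side of (6.6) equals $E_Q(\sqrt{f^\circ/f}-1)^2$.

Call $(c,u)$ *good* if $u\in\mathcal U$, $f_c(u)>0$ and $\Lambda\delta(2\rho)^{\bar\beta}\le\eta_0$, where $\eta_0$ is a small constant. By Markov's inequality and (6.1), the other points have $Q$-probability at most

$$C(\delta\rho^{\bar\beta})^{2+\varepsilon}+o(1/n)\le C\delta^2.$$

They contribute at most $C\delta^2$ to the expectation.

Fix a good point. Since $|h\zeta|_\beta\le\delta\max\{1,\|\zeta\|_\infty\}^{\bar\beta}$, Assumption 5.1 gives, for $\|\zeta\|_\infty\le2\rho$ and $\eta_0$ small enough,

$$|f_c(u+h\zeta)/f_c(u)-1|\le C\eta_0^{1/\bar\beta}\le1/(4\|\varpi\|).$$

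Every lattice point $\mu=u+h\zeta$ with $\|\zeta\|_\infty\le\rho$ belongs to $\mathcal M$. For such a point, $\mathcal Tf_c(\mu)/f_c(u)\in[3/4,5/4]$, and the infimum in $\pi_{c\mu}$ is at least $3f_c(u)/4$. Thus $\pi_{c\mu}=\mathcal Tf_c(\mu)$, and

$$\big|\pi_{c\mu}/f_c(u)-\tilde P(\zeta)\big|\le C\Lambda\delta(1+\|\zeta\|_\infty)^{\bar\beta},\qquad\tilde P(\zeta)=\int P\big(h(\zeta+\zeta')\big)\,\varpi(d\zeta').$$

The coefficients of $\tilde P$ are bounded, because $|e_\omega h^\omega|\le(\Lambda\delta)^{\langle\omega\rangle}\le1$. The choice of $\varpi$ gives $\int\tilde P\phi=P(0)=1$. Applying (A.1) in each coordinate, we obtain

$$|f_c^\circ(u)/f_c(u)-1|\le C(\Lambda\delta+n^{-K-2})\le C\Lambda\delta.$$

The good points therefore contribute at most $C\delta^2E_Q\Lambda^2\le C\delta^2$. ∎

**Proof of Proposition 5.1.** Numbered conditions in this proof are those of NP. They write $\bar f_{0J}(c,u)$ for the integral of $\bar f_0$ over $A_c$. Let $F(u)=\bar f_{0|J}(u|c)$ be the corresponding conditional density. By their (6.7), $F\le C_0e^{-b\|u\|^\tau}$. Take $f_c=\bar f_{0J}(c,\cdot)/C_0$. Then (2.1) holds, and their Assumption 6.1 bounds the $Q$-density of $(c,u)$ by a constant multiple of $\bar f_{0J}$.

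For $\|\Delta\|_\infty\le1$, expand $F(u+\Delta)$ one coordinate at a time, each time to the highest order that keeps $\langle\omega\rangle<1$. By their Definition 2.1 and (6.8)–(6.10), each remainder is at most

$$C\tilde L(u)\,|\Delta^\omega|\,|\Delta_i|^{\beta_i(1-\langle\omega\rangle)}\le C\tilde L(u)|\Delta|_\beta,$$

where $\tilde L$ is their envelope. The expansion in Assumption 5.1 therefore holds with

$$\Lambda=C\max\Big\{1,\ \tilde L/F,\ \max_{0<\langle\omega\rangle<1}|\partial^\omega F/F|^{1/\langle\omega\rangle}\Big\},$$

and $\Lambda=\infty$ where $F=0$. Their (6.11)–(6.12) bound a moment of $\Lambda$ of order greater than two.

The tail bound on $F$ gives $\|u\|_\infty\le C\ell^{1/\tau}$ with probability $1-o(1/n)$, and $w$ is a subvector of $u$. Their Assumption 6.7 gives $\prod_iN_i\le n$. The covariate density is at most $Cg$, so

$$Q\big(g<n^{-3},\ \|w\|_\infty\le C\ell^{1/\tau}\big)\le Cn^{-2}\ell^{d_w/\tau}.$$

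The tail bound also gives $p_0\le C/g$. Assumption 5.2 follows for large $K$. ∎

**Proof of Theorem 3.3.** The hypotheses are adapted from the lower bound for joint distributions in Norets and Pelenis (2022b). Write $\delta=\delta_n$. Let $\varphi_0$ be a smooth positive density on $\mathbb R$ that is constant and maximal on $[0,1]$ and log-linear in both tails. Let $F_0$ be the product of copies of $\varphi_0$ over the coordinates of $(s,\tilde z,\tilde y,x)$. Set $w=B'(BB')^{-1}s$, so that $Bw=s$.

Take side lengths $h_i=\delta^{1/\beta_i}$, rounded up to a multiple of $2/N_i$ in the discrete coordinates. For large $n$, all $h_i\le1$. Starting from the origin, place $\underline m=\prod_i\lfloor1/h_i\rfloor$ adjacent boxes in the unit cube. Then

$$\underline m\asymp\prod_ih_i^{-1}\asymp\min_JN_J\delta^{-\gamma_J}=n\delta^2.$$

Let $\psi\not\equiv0$ be smooth, supported in $[0,1]$, antisymmetric about $1/2$, and between 0 and 1 on $[0,1/2]$. Let $\psi_j$ be its tensor product, rescaled to box $j$. For $\varsigma\in\{-1,1\}^{\underline m}$ and a small constant $\eta_1\le1/2$, put

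$$F_\varsigma=F_0\Big(1+\eta_1\delta\sum_j\varsigma_j\psi_j\Big).$$

Each $\psi_j$ integrates to zero in every coordinate. Hence the $F_\varsigma$ are densities with a common covariate law $G$. Let $p_\varsigma$ be the conditional density after discretization.

We check the assumptions for a given $J$. Take $f_c=\frac23\int_{A_c}F_\varsigma$. It is proportional to $(1+\vartheta_c(u))\prod_i\varphi_0(u_i)$, where $|\vartheta_c|\le\delta/2$ and $|\partial^\omega\vartheta_c|\le C_\omega\delta^{1-\langle\omega\rangle}$ for all $\omega$. A Taylor term or remainder term of order $\omega$ for $\vartheta_c$ is thus at most $C\delta(|\Delta|_\beta/\delta)^{\langle\omega\rangle}$.

If $|\Delta|_\beta\le\delta$, expand to an order above $\max_i\beta_i$; all terms with $\langle\omega\rangle\ge1$ are then at most $C|\Delta|_\beta$. If $|\Delta|_\beta>\delta$, the same bound holds for $\vartheta_c$ itself and for all terms with $\langle\omega\rangle<1$. So $1+\vartheta_c$ has the expansion in Assumption 5.1 with constant $\Lambda$. The same is true of $\prod_i\varphi_0(u_i)$, because $\log\varphi_0$ has bounded derivatives, and hence of the product. Assumption 5.2 holds with $\tau=1$, by the exponential tails of $\varphi_0$ and the polynomial bound on the $N_i$.

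Changing one sign moves the law of an observation by at most $C\eta_1^2\delta^2\prod_ih_i\le C\eta_1^2/n$ in squared Hellinger distance. For small $\eta_1$, neighboring sample laws are therefore within squared Hellinger distance one. Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that every estimator of $\varsigma$ has expected Hamming error at least $\underline m(1-\sqrt3/2)/2$ at some $\varsigma$. The error never exceeds $\underline m$, so it is at least $\underline m/C$ with probability at least $1/C$.

In the discrete coordinates, the edges and midpoints of the boxes are multiples of $1/N_i$. Discretization therefore causes no cancellation, and $d_{TV}^G(p_\varsigma,p_{\varsigma'})$ is at least $\delta/(C\underline m)$ times the Hamming distance between $\varsigma$ and $\varsigma'$. Apply the preceding bound to the hypothesis closest to $\hat p$. The triangle inequality completes the proof. ∎
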